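\documentclass[12pt,fleqn]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\a{\mathfrak{a}}
\def\g{\mathfrak{g}}
\def\k{\mathfrak{k}}
\def\p{\mathfrak{p}}
\def\R{{\bf R}}
\def\C{{\bf C}}
\def\K{\mathcal{K}}
\def\M{\mathcal{M}}

\begin{document}

\begin{center}
ORBIT SUMS AND THE ASYMPTOTICS OF INTEGRAL KERNELS\\
ON FLAT COMPLEX SYMMETRIC SPACES
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give short proofs of the main theorems of Graczyk and Sawyer on flat symmetric spaces of complex type: the asymptotics of spherical functions along a ray when both parameters may be singular, the alternating sum formulas for the invariant kernels, and the behavior of the Poisson and Newton kernels at their poles.

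All of them are deduced from Harish-Chandra's integral formula, rewritten as a sum over a Weyl group orbit. For spherical functions, the ``Killing-max'' hypothesis of the original theorem is removed, an error term is obtained, and a factor missing from the constant is restored.
\end{abstract}

\section{Introduction and notations}

On the flat symmetric space attached to a complex semisimple Lie group, the spherical functions and the kernels of potential theory are quotients of alternating sums over the Weyl group. The same sums govern invariant Dunkl analysis with multiplicity $1$ and the Dyson Brownian Motion. On the walls of the Weyl chamber they take the form $0/0$, and this is the obstacle to reading off their asymptotic behavior.

Graczyk and Sawyer \cite{GS} obtained these asymptotics. Their result on spherical functions \cite[Theorem 4.5]{GS} is proved by applying a differential operator in each of the two variables and tracking the terms produced by the Leibniz rule. It assumes a property of the Weyl group, called Killing-max, which is checked there type by type and conjectured for $E_6$, $E_7$ and $E_8$. Their results on kernels \cite[Theorems 2.2, 3.11 and 3.13]{GS} use division theorems for analytic functions, the Poisson and Newton kernels of Dunkl theory, and the dual Abel transform.

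Our objective is to prove these four theorems without any of those tools. The common source is Lemma \ref{orbit}, which writes a spherical function with singular parameter as a sum of explicit terms over an orbit. For the spherical asymptotics (Theorem \ref{sph}), we shift the singular argument $t\,Y$ to a nearby regular point. The terms of the sum then regroup into spherical functions of the stabilizer of $Y$, and these equal $1$ at the origin. For the kernels (Theorems \ref{kernels}, \ref{Poiss} and \ref{Newt}), we extend the lemma from exponentials to smooth functions by linearity, and a cutoff isolates the singular term. No result of \cite{GS} is used. Three misprints in its statements are corrected in Remarks \ref{rkG}, \ref{rkN} and \ref{rkD}.

Several ingredients are known. Lemma \ref{orbit} is the Duistermaat--Heckman formula \cite{DH} for an adjoint orbit; we include its short deduction from Harish-Chandra's formula. Grouping an alternating sum by cosets of a stabilizer is done in \cite{Helgason1,GS,GLS}, and by double cosets in the recent work of Li and Zhang \cite{LZ} on uniform upper bounds. Descent to a stabilizer along a singular ray goes back to Harish-Chandra, and it underlies the bounds of Clerc \cite{Clerc} and Langen \cite{Langen}. Crossing singular hyperplanes by holomorphy is also a familiar device; see \cite[Section 1.2]{LZ} for its use in the spectral parameter. For general real groups, expansions of the shape \eqref{expansion} come from the stationary phase method of Duistermaat, Kolk and Varadarajan \cite{DKV} (see also \cite{BC}), which requires the critical manifolds of the phase, their volumes and the transverse Hessians. Our contribution is the combination of the elementary ingredients into a short argument that gives the constants directly.

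We now fix the notation. Let $G$ be a connected complex semisimple Lie group with maximal compact subgroup $K$ and Cartan decomposition $\g=\k\oplus\p$, $\p=i\,\k$. The flat symmetric space is $M=\p$, with the Killing form $\langle\cdot,\cdot\rangle$ and the adjoint action of $K$. Let $\a\subset\p$ be maximal abelian, of dimension $d$, and identified with its dual. We write $\Sigma$, $\Sigma^+$, $\a^+$ and $W$ for the roots, the positive roots, the positive chamber and the Weyl group, and $\epsilon(w)=\det w$. Put
\[
\gamma=|\Sigma^+|,\qquad \rho=\sum_{\alpha>0}\alpha,\qquad \pi(X)=\prod_{\alpha>0}\alpha(X),\qquad b=\frac{\pi(\rho)}{2^\gamma}.
\]
Without an argument, $\pi$ is the usual number. A point $X$ of the complexification $\a_\C$ is regular if $\pi(X)\neq0$; for instance, $\rho$ is regular. We have $\dim\p=d+2\gamma$, and $K Y\cap\a=W Y$ for $Y\in\a$.

The spherical functions of $M$ are
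\[
\psi_\lambda(X)=\int_K e^{\langle k\lambda,X\rangle}\,dk\qquad(\lambda,X\in\a_\C),
\]
where the form is extended bilinearly and Haar measures have mass $1$. They are entire in $(\lambda,X)$, and $\psi_\lambda(0)=1$. As in \cite{GS}, the starting point is Harish-Chandra's formula (\cite[Theorem 2]{HC}, \cite[Chap.~II, Theorem 5.35]{Helgason3}):
\begin{equation}\label{HC}
\pi(\lambda)\,\pi(X)\int_K e^{\langle k\lambda,X\rangle}\,dk=b\sum_{w\in W}\epsilon(w)\,e^{\langle w\lambda,X\rangle}.
\end{equation}
The constant is often written $\partial(\pi)(\pi)/|W|$. It equals $b$ by Weyl's denominator formula (take $\lambda=\rho/2$ and let $X\to0$). Formula \eqref{HC} holds for any compact connected Lie group and any invariant inner product, with the roots and the Weyl group of that group. Indeed, the center contributes the same exponential to both sides, and the formula is unaffected by rescaling the inner product on a simple factor (see also \cite[Section 9]{McS}).

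For $\lambda\in\a_\C$, let $K_\lambda$ and $W_\lambda$ be the stabilizers of $\lambda$, and let $\Sigma_\lambda=\{\alpha\in\Sigma\colon\alpha(\lambda)=0\}$. The group $K_\lambda$ is the centralizer of a torus. It is therefore connected \cite[Corollary 4.51]{Knapp}, with root system $\Sigma_\lambda$ and Weyl group $W_\lambda$, and \eqref{HC} applies to it. We define $\gamma_\lambda$, $\rho_\lambda$, $\pi_\lambda$ and $b_\lambda$ as above from $\Sigma_\lambda^+=\Sigma_\lambda\cap\Sigma^+$; empty products are $1$. The same applies to $K_\lambda\cap K_Y$, whose root system is $\Sigma_\lambda\cap\Sigma_Y$ and whose constant is denoted $b_{\lambda,Y}$. These positive constants do not depend on the choice of positive roots, so $b_{w\lambda}=b_\lambda$ and $b_{w\lambda,wY}=b_{\lambda,Y}$.

Section \ref{secK} contains the orbit formula and the formulas for the kernels. Section \ref{secA} treats the poles of the Poisson and Newton kernels. Section \ref{secS} treats spherical functions; it depends only on Lemma \ref{orbit} and on Appendix \ref{KM}, where Killing-max is proved for all root systems at once. Section \ref{secD} gives the consequences for the Dyson Brownian Motion.

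\section{Orbit sums and kernels in the complex case}\label{secK}

\subsection{The orbit formula}

For $\mu,X\in\a_\C$, let
\[
Q(\mu,X)=\prod_{\alpha>0,\ \alpha(\mu)\alpha(X)\neq0}\alpha(\mu)\,\alpha(X),
\]
and let $m(\mu,X)$ be the number of roots in this product. Since $W$ permutes the pairs $\pm\alpha$, both $Q$ and $m$ are unchanged when $(\mu,X)$ is replaced by $(w\mu,wX)$. For $Y\in\a$, let $Q_Y$ be the same product restricted to $\alpha\in\Sigma_Y^+$, and let
\[
\psi^Y_\lambda(X)=\int_{K_Y}e^{\langle k\lambda,X\rangle}\,dk .
\]

\begin{lemma}\label{orbit}
Let $\lambda\in\a_\C$ and $Y\in\a$. For regular $X\in\a_\C$,
\begin{align}
\psi_\lambda(X)&=\frac{b}{b_\lambda}\sum_{\mu\in W\lambda}\frac{e^{\langle\mu,X\rangle}}{Q(\mu,X)},\label{orb}\\
\psi^Y_\lambda(X)&=\frac{b_Y}{b_{\lambda,Y}}\sum_{\mu\in W_Y\lambda}\frac{e^{\langle\mu,X\rangle}}{Q_Y(\mu,X)}.\label{orbY}
\end{align}
\end{lemma}

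\begin{proof}
For regular $\nu$, formula \eqref{HC} reads
\[
\psi_\nu(X)=b\sum_{w\in W}\frac{e^{\langle w\nu,X\rangle}}{\pi(w\nu)\,\pi(X)} .
\]
Fix $\mu=v\lambda$ with $v\in W$, and put $\nu'=v\nu$. The elements $w$ with $w\lambda=\mu$ are the $uv$ with $u\in W_\mu$. By \eqref{HC} for $K_\mu$, their terms add up to
\[
\frac{b}{\pi(\nu')\,\pi(X)}\sum_{u\in W_\mu}\epsilon(u)\,e^{\langle u\nu',X\rangle}
=\frac{b}{b_\mu}\;\frac{\int_{K_\mu}e^{\langle k\nu',X\rangle}\,dk}{\prod_{\alpha\in\Sigma^+\setminus\Sigma_\mu}\alpha(\nu')\,\alpha(X)} .
\]
Let $\nu\to\lambda$, so that $\nu'\to\mu$. The denominator tends to $Q(\mu,X)$, and the integral tends to $e^{\langle\mu,X\rangle}$ because $K_\mu$ fixes $\mu$. Since $b_\mu=b_\lambda$, this proves \eqref{orb}. The same argument with $K_Y$ in place of $K$ proves \eqref{orbY}.
\end{proof}

The kernels depend on squared distances, so we restate \eqref{orb} in those terms. For $X,Y\in\a$ and $f$ smooth on an open interval containing all the numbers $|X-kY|^2$, $k\in K$, put
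\[
I_f(X,Y)=\frac{(-2)^\gamma}{b}\int_K f^{(\gamma)}\bigl(|X-kY|^2\bigr)\,dk .
\]
If $f$ is smooth on $\R$, then $I_f$ is continuous on $\a\times\a$. If $f$ is smooth on $(0,\infty)$, then $I_f$ is defined and continuous where $X\notin WY$.

\begin{prop}\label{radial}
With $f$, $X$ and $Y$ as above and $X$ regular,
\begin{equation}\label{rad}
I_f(X,Y)=\frac{(-2)^{\gamma_Y}}{b_Y}\sum_{V\in WY}\frac{f^{(\gamma_Y)}\bigl(|X-V|^2\bigr)}{Q(V,X)} .
\end{equation}
\end{prop}

\begin{proof}
Take first $f(r)=e^{-zr/2}$ with $z\ne0$. Then $(-2)^jf^{(j)}=z^jf$, and $Q(V,zX)=z^{\gamma-\gamma_Y}Q(V,X)$. So \eqref{rad} is formula \eqref{orb} for $\psi_Y(zX)$, multiplied by $b^{-1}z^\gamma e^{-z(|X|^2+|Y|^2)/2}$. Comparing powers of $z$ gives \eqref{rad} for all polynomials $f$. Polynomials are dense in $C^\gamma(J)$ for any compact interval $J$, and the general case follows.
\end{proof}

\subsection{The invariant kernels}

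Let $w_n=2\pi^{n/2}/\Gamma(n/2)$, and let
\[
\Phi_n(r)=\frac{r^{1-n/2}}{(2-n)\,w_n}\quad(n\neq2),\qquad \Phi_2(r)=\frac{\ln r}{4\pi}.
\]
The classical kernels of $\R^n$ have the form $\K_n(X,Y)=f_n(|X-Y|^2)$, with $f_n$ as in the following table. We regard $t$, $|X|$ and $|Y|$ as parameters.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
Kernel&$f_n(r)$&Range\\ \hline
heat, $p_t$&$(4\pi t)^{-n/2}\,e^{-r/4t}$&$t>0$\\
Newton, $N$&$\Phi_n(r)$&$r>0$\\
Poisson, $P$&$(1-|X|^2)\,r^{-n/2}/w_n$&$|X|<1=|Y|$\\
Green, $G_B$&$\Phi_n(r)-\Phi_n\bigl(r+(1-|X|^2)(1-|Y|^2)\bigr)$&$|X|,|Y|<1$, $r>0$\\ \hline
\end{tabular}
\end{center}
Since $w_{n+2}=2\pi w_n/n$, each row satisfies the classical relation $-2f_n'=2\pi f_{n+2}$. Hence
\begin{equation}\label{shift}
(-2)^jf_d^{(j)}=(2\pi)^jf_{d+2j}.
\end{equation}

The kernel $\K^W$ of $M$ is the kernel on $\a\times\a$, $W$-invariant in each variable, that solves the corresponding problem on $M$ for invariant data by integration against $\pi(Y)^2\,dY$. In the Poisson case, $dY$ is the surface measure of the unit sphere of $\a$. For the Newton and Green kernels we take $X\notin WY$.

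\begin{theorem}\label{kernels}
For each of the four kernels, $\K^W=I_{f_d}/|W|$. In particular, for regular $X$ and $Y$,
\begin{equation}\label{alter}
\K^W(X,Y)=\frac{1}{|W|\,\pi(X)\,\pi(Y)}\sum_{w\in W}\epsilon(w)\,\K_d(X,wY).
\end{equation}
\end{theorem}

\begin{proof}
The space $M=\p$ is Euclidean of dimension $d+2\gamma\geq3$, so the four problems on $M$ are solved by $\K_{d+2\gamma}$. Weyl's integration formula \cite[Chap.~I, Theorem 5.17]{Helgason3} gives a constant $\kappa>0$ such that
\[
\int_\p F(Y)\,dY=\kappa\int_\a\int_K F(kY)\,dk\;\pi(Y)^2\,dY .
\]
By homogeneity it holds, with the same $\kappa$, on the unit spheres of $\p$ and $\a$. Therefore
\[
\K^W(X,Y)=\kappa\int_K f_{d+2\gamma}\bigl(|X-kY|^2\bigr)\,dk=c\,I_{f_d}(X,Y),
\]
where $c=\kappa\,b/(2\pi)^\gamma$ by \eqref{shift}. For regular $X$ and $Y$, Proposition \ref{radial} gives \eqref{alter} with $c$ in place of $1/|W|$.

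To find $c$, integrate this formula for the heat kernel against $\pi(Y)^2\,dY$. The left side gives $1$. The polynomial $\pi(Y)$ is skew and harmonic (its Laplacian is skew of degree less than $\gamma$), so $\int_\a p_t(X,wY)\,\pi(Y)\,dY=\epsilon(w)\,\pi(X)$. The right side thus gives $c\,|W|$.
\end{proof}

\begin{remark}\label{rkG}
Formula \eqref{alter} is \cite[Theorem 2.2]{GS}, where $G_B(X,Y)$ under the summation sign should read $G_B(X,wY)$. Regularity across the walls and decay at infinity need no separate argument here, because the solutions are the classical ones on $\p$.
\end{remark}

\section{Behavior of the kernels at a pole}\label{secA}

In this section $Y\in\a$ is fixed, and $\pi''(X)=\prod_{\alpha\in\Sigma^+\setminus\Sigma_Y}\alpha(X)$. We write $(x)_j=x(x+1)\cdots(x+j-1)$.

\begin{prop}\label{pole}
Let $f$ be smooth on $(0,\infty)$. As $X\to Y$ in $\a\setminus\{Y\}$,
\[
I_f(X,Y)=\frac{(-2)^{\gamma_Y}}{b_Y}\,\frac{f^{(\gamma_Y)}\bigl(|X-Y|^2\bigr)}{\pi''(X)\,\pi''(Y)}+O(1).
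\]
\end{prop}

\begin{proof}
Choose $\delta>0$ so that $|V-Y|>2\delta$ for all $V\in WY\setminus\{Y\}$ and $\pi''(X)\neq0$ for $|X-Y|\leq\delta$. Choose $g\in C^\infty(\R)$ equal to $f$ on $[\delta^2,\infty)$. Let $X$ be regular with $0<|X-Y|<\delta$, and apply \eqref{rad} to $f-g$. The terms with $V\neq Y$ vanish because $|X-V|>\delta$. Hence
\[
I_f(X,Y)=I_g(X,Y)+\frac{(-2)^{\gamma_Y}}{b_Y}\,\frac{(f-g)^{(\gamma_Y)}\bigl(|X-Y|^2\bigr)}{\pi''(X)\,\pi''(Y)} .
\]
By continuity, this also holds for singular $X$ with $0<|X-Y|<\delta$. The terms containing $g$ are continuous at $X=Y$, hence bounded near that point.
\end{proof}

\subsection{The Poisson kernel}

\begin{theorem}\label{Poiss}
Let $Y\in\a$ with $|Y|=1$. As $X\to Y$ with $|X|<1$,
\[
P^W(X,Y)\sim\frac{2^{2\gamma_Y}\,(d/2)_{\gamma_Y}}{|W|\,w_d\,\pi_Y(\rho_Y)\,\pi''(Y)^2}\;\frac{1-|X|^2}{|X-Y|^{d+2\gamma_Y}} .
\]
\end{theorem}

\begin{proof}
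By Theorem \ref{kernels}, $P^W=(1-|X|^2)\,I_f/(|W|\,w_d)$ with $f(r)=r^{-d/2}$. Here $(-2)^jf^{(j)}(r)=2^j(d/2)_j\,r^{-d/2-j}$ tends to infinity as $r\to0$, so the $O(1)$ in Proposition \ref{pole} is negligible. It remains to use $\pi''(X)\to\pi''(Y)$ and $1/b_Y=2^{\gamma_Y}/\pi_Y(\rho_Y)$.
\end{proof}

\subsection{The Newton kernel}

\begin{theorem}\label{Newt}
Let $Y\in\a$ and let $X\to Y$, $X\neq Y$. If $d\geq3$, then
\[
N^W(X,Y)\sim\frac{2^{2\gamma_Y}\,((d-2)/2)_{\gamma_Y}}{|W|\,(2-d)\,w_d\,\pi_Y(\rho_Y)\,\pi''(Y)^2}\;\frac{1}{|X-Y|^{d-2+2\gamma_Y}} .
\]
If $d=2$ and $Y$ is singular, then
\[
N^W(X,Y)\sim\frac{-2^{2\gamma_Y-1}\,(\gamma_Y-1)!}{2\pi\,|W|\,\pi_Y(\rho_Y)\,\pi''(Y)^2}\;\frac{1}{|X-Y|^{2\gamma_Y}} .
\]
For $Y=0$, both formulas are equalities for all $X\neq0$.
\end{theorem}

\begin{proof}
We have $N^W=I_{\Phi_d}/|W|$, and
\begin{align*}
(-2)^j\Phi_d^{(j)}(r)&=\frac{2^j\,((d-2)/2)_j}{(2-d)\,w_d}\;r^{1-d/2-j}&&(d\geq3,\ j\geq0),\\
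(-2)^j\Phi_2^{(j)}(r)&=-\frac{2^j\,(j-1)!}{4\pi}\;r^{-j}&&(j\geq1).
\end{align*}
These are unbounded as $r\to0$, and Proposition \ref{pole} applies as before. For $Y=0$, the integrand defining $I_{\Phi_d}$ is constant, which gives equality.
\end{proof}

\begin{remark}\label{rkN}
These are Theorems 3.11 and 3.13 of \cite{GS}. If $d=2$ and $\Sigma_Y^+=\{\beta\}$, then $\pi_Y(\rho_Y)=\langle\beta,\beta\rangle$. The formula printed in \cite{GS} has the squared length of the other simple root in this place, which makes a difference for $B_2$ and $G_2$.
\end{remark}

\section{Behavior of spherical functions along a ray}\label{secS}

For $\lambda\in\a_\C$ and $Y\in\a$, put
\[
D(\lambda,Y)=\frac{b\;b_{\lambda,Y}}{b_\lambda\,b_Y\,Q(\lambda,Y)} .
\]
Recall that $m(\lambda,Y)$ counts the positive roots that vanish neither at $\lambda$ nor at $Y$. The constants implied by $O(1/t)$ below depend on $\lambda$ and $Y$.

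\begin{theorem}\label{sph}
Let $\lambda,Y\in\overline{\a^+}$, each regular or singular. As $t\to+\infty$,
\begin{equation}\label{main}
\psi_\lambda(t\,Y)=D(\lambda,Y)\,t^{-m(\lambda,Y)}\,e^{t\langle\lambda,Y\rangle}\,\bigl(1+O(1/t)\bigr).
\end{equation}
More generally, for any $\lambda\in\a_\C$ and $Y\in\a$,
\begin{equation}\label{expansion}
\psi_\lambda(t\,Y)=\sum_{\nu}D(\nu,Y)\,t^{-m(\nu,Y)}\,e^{t\langle\nu,Y\rangle}\,\bigl(1+O(1/t)\bigr),
\end{equation}
where $\nu$ runs over representatives of the $W_Y$-orbits in $W\lambda$ and each term has its own $O(1/t)$.
\end{theorem}

\begin{proof}
Let $Z=z\rho$ with $z\in\C$, $|z|=1$; all estimates are uniform in $z$. For large $t$, the point $t\,Y+Z$ is regular, so \eqref{orb} applies to it. Let $\mu\in W_Y\nu$. Then $\langle\mu,Y\rangle$, $m(\mu,Y)$ and $Q(\mu,Y)$ have the same values as for $\nu$. Separating the roots that vanish at $Y$ from the others, we get
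\begin{align*}
Q(\mu,t\,Y+Z)&=Q_Y(\mu,Z)\prod_{\alpha>0,\ \alpha(\mu)\alpha(Y)\neq0}\alpha(\mu)\,\bigl(t\,\alpha(Y)+\alpha(Z)\bigr)\\
&=Q_Y(\mu,Z)\;t^{m(\nu,Y)}\,Q(\nu,Y)\,\bigl(1+O(1/t)\bigr).
\end{align*}
The orbit $W_Y\nu$ therefore contributes to $\psi_\lambda(t\,Y+Z)$ the amount
\[
\frac{b}{b_\nu}\;\frac{e^{t\langle\nu,Y\rangle}}{t^{m(\nu,Y)}\,Q(\nu,Y)}\,
\biggl(\,\sum_{\mu\in W_Y\nu}\frac{e^{\langle\mu,Z\rangle}}{Q_Y(\mu,Z)}+O(1/t)\biggr).
\]
By \eqref{orbY}, the inner sum is $(b_{\nu,Y}/b_Y)\,\psi^Y_\nu(Z)$. Thus
\[
\psi_\lambda(t\,Y+z\rho)=\sum_\nu D(\nu,Y)\,t^{-m(\nu,Y)}\,e^{t\langle\nu,Y\rangle}\,\bigl(\psi^Y_\nu(z\rho)+O(1/t)\bigr).
\]
Now average over the circle $|z|=1$. The functions $\psi_\lambda(t\,Y+z\rho)$ and $\psi_\nu^Y(z\rho)$ are entire in $z$, so their averages are $\psi_\lambda(t\,Y)$ and $\psi^Y_\nu(0)=1$. This proves \eqref{expansion}.

If $\lambda,Y\in\overline{\a^+}$, Lemma \ref{max} gives $\langle\nu,Y\rangle<\langle\lambda,Y\rangle$ for $\nu\notin W_Y\lambda$. The corresponding terms are exponentially smaller than the term of $\lambda$, and \eqref{main} follows.
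\end{proof}

\begin{remark}\label{rkD}
Let $\M=\Sigma^+\setminus(\Sigma_\lambda\cup\Sigma_Y)$ and $\pi_\M(X)=\prod_{\alpha\in\M}\alpha(X)$. The constants used in \cite{GS} are $c_\lambda=\partial(\pi_\lambda)(\pi_\lambda)=|W_\lambda|\,b_\lambda$ and $c_{\lambda,Y}=|W_\lambda\cap W_Y|\,b_{\lambda,Y}$. In that notation,
\[
D(\lambda,Y)=\frac{\pi(\rho)}{2^\gamma}\cdot\frac{c_{\lambda,Y}}{c_\lambda\,c_Y}\,\frac{|W_\lambda|\,|W_Y|}{|W_\lambda\cap W_Y|}\,\frac{1}{\pi_\M(\lambda)\,\pi_\M(Y)} .
\]
So \eqref{main} is \cite[Theorem 4.5]{GS}, with an error term and without the Killing-max hypothesis. The factor $\pi(\rho)/2^\gamma$ is absent there, having been dropped at the start of the proof of \cite[Proposition 4.4]{GS}. The case $\lambda=0$, where $\psi_\lambda\equiv1$, shows that it is needed. That the two parameters lie in $\overline{\a^+}$ is implicit in \cite{GS}; for real parameters it is no restriction, since $\psi_\lambda(Y)$ is $W$-invariant in each.
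\end{remark}

\section{Consequences for the Dyson Brownian Motion}\label{secD}

The Dyson Brownian Motion in $\overline{\a^+}$ is the radial part of the Brownian Motion in $\p$ (see \cite{Dyson,Grabiner}). With respect to Lebesgue measure on the chamber, its kernels are $\K^D(X,Y)=|W|\,\pi(Y)^2\,\K^W(X,Y)$. Theorems \ref{Poiss} and \ref{Newt} therefore describe the poles of $P^D/\pi(Y)^2$ and $N^D/\pi(Y)^2$, these ratios being extended to the walls by continuity. For the transition density we have the following form of \cite[Proposition 4.10]{GS}, valid for every complex root system.

\begin{cor}
Let $X,Y\in\overline{\a^+}$ and $m'=|\Sigma_X^+\cup\Sigma_Y^+|$. As $t\to0^+$,
\[
\frac{p_t^D(X,Y)}{\pi(Y)^2}=|W|\,p_t^W(X,Y)=\frac{D(X,Y)}{b\,(2t)^{m'}}\;\frac{e^{-|X-Y|^2/4t}}{(4\pi t)^{d/2}}\,\bigl(1+O(t)\bigr).
\]
\end{cor}

\begin{proof}
By Theorem \ref{kernels} and the definition of $I_f$,
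\[
|W|\,p_t^W(X,Y)=\frac{e^{-(|X|^2+|Y|^2)/4t}}{b\,(2t)^\gamma\,(4\pi t)^{d/2}}\;\psi_Y\Bigl(\frac{X}{2t}\Bigr).
\]
Apply \eqref{main}, noting that $D(Y,X)=D(X,Y)$ and $\gamma-m(Y,X)=m'$.
\end{proof}

\appendix

\section{Killing-max for every root system}\label{KM}

The following lemma is a form of the known description of the faces of the convex hull of a Weyl group orbit (see for instance \cite{BGH,Khare}). We prove it directly, using that each orbit of a Weyl group meets its closed positive chamber exactly once.

\begin{lemma}\label{max}
Let $\lambda,Y\in\overline{\a^+}$. The function $\mu\mapsto\langle\mu,Y\rangle$ on $W\lambda$ attains its maximum exactly on $W_Y\lambda$.
\end{lemma}

\begin{proof}
The function is $W_Y$-invariant. Let $\mu$ be a point of maximum. After applying an element of $W_Y$, we may assume $\alpha(\mu)\geq0$ for all $\alpha\in\Sigma_Y^+$. Any other positive root $\alpha$ has $\alpha(Y)>0$. If $s_\alpha$ is its reflection, maximality gives
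\[
0\leq\langle\mu-s_\alpha\mu,Y\rangle=\frac{2\,\alpha(\mu)\,\alpha(Y)}{\langle\alpha,\alpha\rangle},
\]
so again $\alpha(\mu)\geq0$. Hence $\mu\in\overline{\a^+}$, that is, $\mu=\lambda$.
\end{proof}

\begin{remark}
Taking $\mu=w^{-1}\lambda$, we see that for $\lambda,Y\in\overline{\a^+}$ the equality $\langle\lambda,wY\rangle=\langle\lambda,Y\rangle$ holds if and only if $w\in W_\lambda W_Y$. This is the property conjectured in \cite[Remark 4.2]{GS}, including the types $E_6$, $E_7$ and $E_8$.
\end{remark}

\end{document}
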